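# Wasserstein Proximal Policy Gradient with Small Step Sizes: Linear Convergence and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein Proximal Policy Gradient (WPPG) is known to converge linearly when its iterates satisfy the transport inequality $T_2(\lambda)$ and its step size $\eta$ is at least $1/(\gamma\lambda\tau)$, where $\gamma$ is the discount factor and $\tau$ the temperature. We determine what the same assumption yields for small steps. First, WPPG converges linearly at every step size, and a Poincaré inequality for the iterates is enough. For fixed $\gamma$ and small $\eta$, the value gap shrinks by a constant factor every $O(D^2/(\lambda\eta^2\tau^2))$ iterations, where $D$ is the diameter of the action space. Second, this order is optimal. We construct finite-state MDPs with actions in a three-dimensional cube that need this many iterations, although every iterate satisfies $T_2(\lambda)$. The worst-case cost of a small step is therefore $\eta^{-2}$, whereas it is $\eta^{-1}$ for policy mirror descent. Even on an interval it is at least $\eta^{-3/2}$.

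## 1 Introduction

Many policy optimization methods in reinforcement learning (RL) improve a policy while penalizing its distance from the previous one. For the Kullback–Leibler (KL) penalty, the effect of the step size $\eta$ is well understood. Entropy-regularized policy mirror descent converges linearly, and small steps multiply its iteration count by a factor of order $1/(\eta\tau)$ (Lan, 2023; Zhan et al., 2023).

A Wasserstein penalty also takes the geometry of the action space into account. Zhu et al. (2026a) analyze the resulting update, WPPG, assuming that the policies it generates satisfy Talagrand's inequality $T_2(\lambda)$. They obtain the rate $\gamma^k$ for $\eta\ge1/(\gamma\lambda\tau)$. This step is very large. The uniform law on a cube of diameter $D$ has $\lambda$ of order $D^{-2}$ in fixed dimension, and then the diffusion length $\sqrt{\eta\tau}$ of one step is comparable to the whole action space.

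Their recursion stops contracting when $\eta\lambda\tau\le1$. It is not evident that their assumption gives any rate in that range, because it concerns the policies and not the moving Gibbs distributions that the policies track.

We settle the dependence on $\eta$, $\lambda$ and $D$ for small steps, in dimension three and above.

- **Convergence at every step size (Theorem 1).** If the iterates satisfy a Poincaré inequality, which is weaker than $T_2$, then WPPG converges linearly in the sup norm. The rate does not depend on the state space, the action dimension or the size of the rewards.
- **A matching lower bound (Theorem 2).** There are MDPs whose entire trajectory satisfies $T_2(\lambda)$, but on which a constant fraction of the gap survives for order $D^2/(\lambda\eta^2\tau^2)$ iterations. Up to a constant, the step size of Zhu et al. (2026a) is thus the smallest at which their assumption gives a diameter-free rate.

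### 1.1 Related Works

**On Wasserstein policy updates.** The closest work is Zhu et al. (2026a), whose exact update and assumptions we adopt. Šiška and Zhang (2026) analyze the continuous-time flow, and Zhu et al. (2026b) analyze both the flow and its explicit discretization. Those two papers rely on log-Sobolev inequalities for the Gibbs policies. We make no assumption on the Gibbs policies.

**On convergence analysis.** For a fixed target, WPPG is the scheme of Jordan et al. (1998). Its linear convergence under log-Sobolev inequalities is studied by Lascu et al. (2024) and in arXiv:2612.17706. The inequality $T_2$ is strictly weaker (Cattiaux and Guillin, 2006) and amounts to a log-Sobolev inequality for semiconvex functions (Gozlan et al., 2011). Our upper bound borrows sup-convolutions from Bobkov et al. (2001). Applying a functional inequality to an evolving reference law is also a familiar idea; see Chen et al. (2022). The new ingredient is a truncated variance that decreases under both the proximal step and policy evaluation.

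**On slow dynamics.** Our example draws on three classical phenomena: pinning of minimizing movements (Ansini et al., 2016), the logistic travelling wave of rank-based diffusions (Jourdain and Malrieu, 2008), and arcs of critical points along which a function is nonconstant (Whitney, 1935).

## 2 Preliminaries

### 2.1 Entropy-Regularized Reinforcement Learning

Consider a discounted MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with temperature $\tau>0$. Policies are densities on $\mathcal A\subset\mathbb R^d$. For bounded $V$, set $Q_V=r+\gamma PV$ and
$$\mathcal T^\pi V=\int(Q_V-\tau\log\pi)\,\pi\,da,\qquad \mathcal TV=\tau\log\int e^{Q_V/\tau}\,da .$$
Both operators are monotone $\gamma$-contractions in the sup norm. Their fixed points are $V^\pi$ and $V^*$, and
$$\mathcal TV-\mathcal T^\pi V=\tau\,\mathrm{KL}\big(\pi\,\|\,e^{(Q_V-\mathcal TV)/\tau}\big).\tag{1}$$
The optimal policy is $\pi^*\propto e^{Q^*/\tau}$, where $Q^*=Q_{V^*}$.

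### 2.2 Wasserstein Proximal Policy Gradient

Write $V_k=V^{\pi_k}$ and $Q_k=Q_{V_k}$. The update is
$$\pi_{k+1}(\cdot|s)=\operatorname*{argmax}_p\Big\{\int\big(Q_k(s,\cdot)-\tau\log p\big)p\,da-\frac1{2\eta}\mathsf W_2^2\big(p,\pi_k(\cdot|s)\big)\Big\}.\tag{WPPG}$$

**Definition 1.** A probability density $\mu$ on $\mathcal A$ satisfies $T_2(\lambda)$ if $\mathsf W_2^2(\nu,\mu)\le\frac2\lambda\mathrm{KL}(\nu\|\mu)$ for all $\nu$. It satisfies the Poincaré inequality $\mathrm{PI}(\lambda)$ if $\lambda\operatorname{Var}_\mu f\le\int|\nabla f|^2d\mu$ for all Lipschitz $f$.

By linearization, $T_2(\lambda)$ implies $\mathrm{PI}(\lambda)$ (Otto and Villani, 2000). Throughout,
$$h=\eta\tau,\qquad\theta=\lambda\eta\tau .$$

## 3 Convergence Analysis

### 3.1 Upper Bound

**Assumption 1 (Boundedness).** The set $\mathcal A$ is compact, with positive volume and diameter $D$. The reward is bounded, and the entropy of $\pi_0(\cdot|s)$ is bounded uniformly in $s$.

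**Assumption 2 (Uniform $T_2$).** For every $k\ge0$ and every $s$, $\pi_k(\cdot|s)$ satisfies $T_2(\lambda)$.

**Theorem 1.** *Suppose Assumption 1 holds and every $\pi_k(\cdot|s)$ satisfies $\mathrm{PI}(\lambda)$, as it does under Assumption 2. Then for every $\eta>0$ and $k\ge0$,*
$$\|V^*-V_k\|_\infty\le\Big(\frac{1+\gamma}2\Big)^{\lfloor k/N\rfloor}\|V^*-V_0\|_\infty,\qquad N=\Big\lceil4\Big(1+\frac{D^2}{\eta\tau}\Big)\Big(1+\frac1{\lambda\eta\tau}\Big)\Big\rceil .$$

*Proof sketch.* We track the ratio $e^{Q_k/\tau}/\pi_{k+1}$, truncated from above so that its mean stays fixed. A proximal step contracts its variance, by the Poincaré inequality for the old policy. Policy evaluation can only raise $Q_k$, and because of the truncation this can only lower the variance. After $N$ steps we obtain $V_{k+N}\ge\frac12(V_k+\mathcal TV_k)$. The full proof is in Appendix B.

### 3.2 Lower Bound

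**Theorem 2.** *For each $d\ge1$ there is $c_d>0$ with the following property. Let $\gamma\in[\frac12,1)$, $\lambda D^2\ge1$ and $\lambda\eta\tau\le c_d$, and let $\mathcal A\subset\mathbb R^d$ be a cube of diameter $D$. There are a finite-state MDP and an initial policy such that Assumptions 1 and 2 hold and*
$$\min_s\,\big(V^*(s)-V_k(s)\big)\ge c_d\,\|V^*-V_0\|_\infty>0$$
*for all*
$$k\le\begin{cases}c_d\,\dfrac{D^2}{\lambda\eta^2\tau^2},&d\ge3,\\[3mm] c_d\,(\lambda\eta\tau)^{-3/2},&d=1,2.\end{cases}$$

*Proof sketch.* The policy lives on about $n$ narrow wells, joined by thin channels of length of order $\sqrt h$. When the flux through every channel exceeds the channel's mass, the Kantorovich potential is a fixed staircase, and WPPG becomes an explicit recursion. Differences between state values record the policy's distribution function, and the transitions feed this function back into $Q_k$. The feedback sustains a localized wave that advances by order $\theta$ wells per iteration. Localization gives $T_2(\lambda)$, and the passage takes order $n/\theta$ iterations. In three dimensions, order $D^2/h$ wells can be arranged so that optimal transport takes no shortcut. The full proof is in Appendix C.

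**Remark 1.** Theorem 2 holds at every state, so it covers the objective $J_{\nu^*}$ of Zhu et al. (2026a). For fixed $\gamma$, fixed $d\ge3$ and $\lambda D^2\ge1$, the worst-case number of iterations needed to reduce the gap by a small fixed factor is
$$\Theta\big(\lambda D^2/\theta^2\big)\qquad\text{whenever }\theta\le c_d .$$
For $\theta\ge1/\gamma$, their theorem gives a rate independent of $D$. Dividing their step size by a constant can therefore slow WPPG down by an arbitrarily large factor.

**Remark 2.** The global rate of Zhu et al. (2026b) is governed by $\eta\tau\lambda_{\rm LS}$. Here $\lambda_{\rm LS}$ is a log-Sobolev constant of the Gibbs policies, whose general lower bound is exponentially small in $1/\tau$. Theorem 1 contains no exponential factor beyond any present in $\lambda$ itself. Theorem 2 shows that, for WPPG, a rate governed by $\eta\tau\lambda$ is false even when $d=1$.

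**Remark 3.** The MDP in Theorem 2 depends on $\eta\tau$. Its initial policy is not uniform, and its rewards are bounded but large. Neither Theorem 1 nor the rate $\gamma^k$ involves the size of the rewards. Moreover, replacing $(r,\tau,\eta)$ by $(tr,t\tau,\eta/t)$ leaves the iterates unchanged, so examples with $|r|\le1$ exist at low temperature.

## 4 Conclusion

A transport inequality along the trajectory gives linear convergence of WPPG at every step size. In dimension three and above, the worst-case cost of small steps is quadratic in the inverse step size and in the diameter. Our bounds match for fixed $\gamma$ and fixed relative accuracy; we do not prove that the joint dependence on the horizon and the accuracy is optimal. For $d\le2$, the exponent of $1/\eta$ lies between $3/2$ and $2$ and remains open.

## Impact Statement

This work is theoretical, and we foresee no direct societal impact.

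## A Technical Lemmas

Both lemmas in this appendix are standard. Consider a compact metric space with a finite reference measure and a continuous cost $\mathsf c$, and let $\mathsf C$ be the optimal transport cost. A pair of continuous functions is *admissible* if $\varphi(x)+\psi(y)\le\mathsf c(x,y)$. It is *optimal for* $(p,\pi)$ if, in addition, $\int\varphi\,dp+\int\psi\,d\pi=\mathsf C(p,\pi)$.

**Lemma 1 (Optimality condition).** *For bounded $f$, the functional $\int(f-\log p)p-\mathsf C(p,\pi)/h$ has a unique maximizer. A density $p$ is the maximizer if and only if $p\propto e^{f-\varphi/h}$ for a pair that is optimal for $(p,\pi)$. The pair can be taken $\mathsf c$-conjugate.*

*Proof.* Minimize $h\log\int e^{f-\varphi/h}-\int\psi\,d\pi$ over admissible pairs. Taking $\mathsf c$-transforms and using Arzelà–Ascoli gives a conjugate minimizer. Put $p\propto e^{f-\varphi/h}$. Differentiating toward any other admissible pair shows that the minimizer is optimal for $(p,\pi)$.

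For any such $p$ and any $p'$, we have $\mathsf C(p',\pi)\ge\int\varphi\,dp'+\int\psi\,d\pi$, with equality at $p'=p$. Hence the objective at $p'$ is at most its value at $p$ minus $\mathrm{KL}(p'\|p)$. ∎

For $\mathsf c=|x-y|^2/2$ on $\mathcal A$, conjugate potentials are $D$-Lipschitz and have oscillation at most $D^2/2$.

**Lemma 2 (Monotone improvement).** *We have $V_k\le\mathcal T^{\pi_{k+1}}V_k\le V_{k+1}\le V^*$ and $\tau\,\mathrm{KL}(\pi_k\|\pi^*)\le V^*-V_k$.*

*Proof.* As in Zhu et al. (2026a), compare with $p=\pi_k$ in (WPPG), and then iterate the monotone operator $\mathcal T^{\pi_{k+1}}$. For the last claim, (1) gives $\tau\,\mathrm{KL}(\pi_k\|\pi^*)=V^*-\mathcal T^{\pi_k}V^*\le V^*-V_k$. ∎

We also use two published results.

**(F1)** (Muckenhoupt, 1972.) Let $p$ be a probability density on an interval, with median $m$. Suppose $\big(\int_y^\infty p\big)\big(\int_m^y1/p\big)\le B$ for all $y>m$, and likewise on the left of $m$. Then $p$ satisfies $\mathrm{PI}(1/(4B))$.

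**(F2)** (Bobkov et al., 2001, Section 5.) If a density $\mu$ on Euclidean space satisfies $\mathrm{PI}(\beta)$, then every $\nu$ has a coupling $(X,Y)$ with $\mu$ such that
$$\mathbb E\min\big(\beta|X-Y|^2,\sqrt\beta\,|X-Y|\big)\le C\,\mathrm{KL}(\nu\|\mu),$$
where $C$ is universal.

## B Proof of Theorem 1

Fix a state and omit it from the notation. Let $\pi$ be a probability density and $\nu$ a function with $\int\nu\ge1$, both bounded above and away from zero. Define
$$\Psi(\nu,\pi)=\sup_{b\ge1}\Big\{\int\Big(b-\frac\nu\pi\Big)_+^2d\pi-(b-1)^2\Big\}.$$
This quantity is nonincreasing in $\nu$. The derivative of the bracket in $b$ is $2\big(1-\int\min(\nu/\pi,b)\,d\pi\big)$. Hence
$$\Psi(\nu,\pi)=\operatorname{Var}_\pi f,\quad\text{where }f=\min(\nu/\pi,b)\text{ and }b\text{ is chosen so that }\int f\,d\pi=1.\tag{2}$$
Let $\kappa=\theta/(1+\theta)$.

**Lemma 3 (One-step contraction).** *Let $k\ge1$ and $\nu\propto e^{Q_k/\tau}$ with $\int\nu\ge1$. If $\pi_k$ satisfies $\mathrm{PI}(\lambda)$, then*
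$$\Psi(\nu,\pi_k)\ge(1+\kappa)\,\Psi(\nu,\pi_{k+1}).$$

*Proof.* By Lemma 1, $g=\nu/\pi_{k+1}$ is proportional to $e^{\varphi/h}$. Take $b$ and $f=\min(g,b)$ as in (2) for $\pi_{k+1}$, and set
$$\phi(y)=\max_{x\in\mathcal A}f(x)\,e^{-|x-y|^2/(2h)}.$$
This function is Lipschitz, and $f\le\phi\le b$ on $\mathcal A$.

Let $(X,Y)$ be an optimal coupling of $(\pi_{k+1},\pi_k)$. By complementary slackness, $X$ almost surely maximizes $x\mapsto g(x)e^{-|x-Y|^2/(2h)}$. The maximum defining $\phi(Y)$ is therefore attained at a point $X'$ with $f(X')\le f(X)$. Indeed, if $g(X)\le b$ we can take $X'=X$, and otherwise $f(X)=b$ and any maximizer will do.

Put $z=|X'-Y|^2/h$. Since $Y$ has a density, $\phi$ is almost surely differentiable at $Y$, and
$$h|\nabla\phi(Y)|^2=z\,\phi(Y)^2\le(e^z-1)\,\phi(Y)^2\le f(X)^2-\phi(Y)^2 .$$
Let $\mathcal E=\mathbb E[f(X)^2-\phi(Y)^2]$. Using $0\le\phi(Y)\le f(X)$, and then the Poincaré inequality,
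$$\Psi(\nu,\pi_{k+1})=\operatorname{Var}f(X)\le\mathcal E+\operatorname{Var}\phi(Y)\le(1+1/\theta)\,\mathcal E.\tag{3}$$

For $v\le b$ we have $(b-t)_+^2\ge b^2-v^2-2(b-v)t$, with equality at $v=\min(t,b)$. Consequently,
$$\begin{aligned}\int\Big(b-\frac\nu{\pi_k}\Big)_+^2d\pi_k&\ge b^2-\mathbb E\,\phi(Y)^2-2\int(b-\phi)\,\nu\\&\ge b^2-\mathbb E\,\phi(Y)^2-2\int(b-f)\,\nu\\&=\int(b-g)_+^2\,d\pi_{k+1}+\mathcal E .\end{aligned}$$
Subtract $(b-1)^2$ and apply (3). ∎

*Proof of Theorem 1.* Fix $k$. For $j\ge k$ let $\nu_j=e^{(Q_j-\mathcal TV_k)/\tau}$. Then $\int\nu_k=1$, and $\nu_j$ increases with $j$ by Lemma 2. Put $\Psi_j=\Psi(\nu_j,\pi_{j+1})$. Lemma 3 and monotonicity in $\nu$ give
$$(1+\kappa)\Psi_{j+1}\le\Psi(\nu_{j+1},\pi_{j+1})\le\Psi_j .$$

Let $f_j$ be the function in (2) for $\Psi_j$, and let $\Lambda=D^2/(2h)$. It has mean one and $\operatorname{Osc}\log f_j\le\Lambda$, so its values lie in $[e^{-\Lambda},e^\Lambda]$. On this interval,
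$$\tfrac12e^{-2\Lambda}(t-1)^2\le t-1-\log t\le\tfrac12e^{2\Lambda}(t-1)^2 .$$
Since $f_k=\nu_k/\pi_{k+1}$, the left inequality, (1) and Lemma 2 give
$$\tau\Psi_k\le2e^{2\Lambda}\,\tau\,\mathrm{KL}(\pi_{k+1}\|\nu_k)\le2e^{2\Lambda}(\mathcal TV_k-V_k).$$
The right inequality gives
$$V_{j+1}\ge\mathcal T^{\pi_{j+1}}V_j\ge\mathcal TV_k+\tau\int\log f_j\,d\pi_{j+1}\ge\mathcal TV_k-\tfrac\tau2e^{2\Lambda}\Psi_j .$$
Taking $j=k+N-1$, we obtain
$$V_{k+N}\ge\mathcal TV_k-e^{4\Lambda}(1+\kappa)^{-(N-1)}(\mathcal TV_k-V_k).$$
We have $\log(1+\kappa)\ge\kappa/2$ and $N-1\ge(8\Lambda+3)/\kappa$, so the coefficient is at most $1/2$. Thus $V_{k+N}\ge\frac12(V_k+\mathcal TV_k)$ at every state. The theorem follows because $\mathcal T$ is a $\gamma$-contraction. ∎

## C Proof of Theorem 2

By the scaling in Remark 3, we may take $\tau=1$. We analyze a model whose actions are real labels (C.1–C.3), bend it in space (C.4), and approximate it by an MDP on the cube (C.5). The discount factor is $1/4$ until C.6.

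### C.1 The Label Model

The parameters are chosen in the following order:

1. two large absolute integers $M$ and $R$;
2. a sufficiently small $w$ with $1/w\in\mathbb N$;
3. any integer $n\ge w^{-1/4}$.

Put $\delta=Mw$ and $\ell^2=16Rh$. In C.1–C.3, $c$ and $C$ denote positive absolute constants independent of all these parameters.

The labels are $x\in[-1,n+8]$, with Lebesgue reference measure. Write $\hat x$ for the nearest point of $[0,n]$ to $x$. The states are $s\in w\mathbb Z\cap[-R,n]$, and $[x]$ denotes $x$ rounded down to $w\mathbb Z$.

Let $\omega_z$ equal $0$ to the left of $z-w$, equal $1$ to the right of $z$, and be linear in between. With $Z_s=\{s,s-R,s-2R,\dots\}\cap[0,n]$, define
$$\Phi_s=\sum_{z\in Z_s}\omega_z,\qquad U_s=8R\sum_{z\in Z_s}\omega_z^2 .$$
The intervals $[z-w,z]$ with $z\in Z_s$ are the *channels* of $s$. The model is as follows.

- The reward is $r(s,x)=U_s(x)-(1-\delta)\hat x$.
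- The next state is $[Y]$, with $Y$ uniform on $[\hat x-R,\hat x]$.
- The transport cost at $s$ is $\mathsf c(x,y)=\frac{\ell^2}2(\Phi_s(x)-\Phi_s(y))^2$.

For a sequence of positive densities $\rho_k$, let $F_k$ be the distribution function, $\bar F_k=1-F_k$, and $m_k$ the median. The monotone map $T_k=F_k^{-1}\circ F_{k+1}$ is optimal from $\rho_{k+1}$ to $\rho_k$. By complementary slackness, a conjugate optimal potential $\varphi=hu_k$ satisfies
$$u_k'=16R\,\Phi_s'\,(\Phi_s-\Phi_s\circ T_k)\quad\text{a.e.}\tag{4}$$
This determines $u_k$ up to a constant.

Suppose all states use the same density $\rho_k$. Transitions do not depend on the current state, so $V_k(s)=\int U_s\rho_k+\text{const}$. Since $U_s-U_{s-R}=8R\,\omega_s^2$ for $s\ge0$, we get $Q_k(s,\cdot)=U_s+q_k$. Here $q_k$ is continuous, constant on $[-1,0]$ and on $[n,n+8]$, and
$$q_k'=2S_k-1+\delta\ \text{ on }(0,n),\qquad S_k(x)=\int\omega_{[x]}^2\,\rho_k .\tag{5}$$
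The function $S_k$ is nonincreasing, and $\bar F_k(x)\le S_k(x)\le\bar F_k(x-2w)$.

### C.2 A Slow Localized Wave

Set $S_{-1}=0$, and define $\rho_{k+1}\propto e^{q_k}$ through (5) for all $k\ge-1$. Let $K$ be the first index with $F_K(n)\le1/4$, or $K=\infty$ if there is none.

**Lemma 4.** *If $M$ is large enough, then:*

*(a) for all $k\ge0$,*
$$\rho_k\ge c\min(F_k,\bar F_k);\tag{6}$$

*(b) for all $k\ge0$, $\operatorname{Osc}(q_k-q_{k-1})\le C$ and $|T_kx-x|\le C$;*

*(c) for $0\le k<K$ and $z\in[0,n]$, $T_kz\le z-w$;*

*(d) for $k\le cn/\delta$, $m_k\le n/2$.*

*Proof.* Each $\log\rho_k$ is $2$-Lipschitz, so $\rho_k\le3$. If $S_k\ge S_{k-1}$, then $\rho_{k+1}/\rho_k$ is nondecreasing, and hence $S_{k+1}\ge S_k$. By induction, these properties hold for all $k\ge0$.

The flux $J_k=F_k-F_{k+1}$ is thus a nonnegative concave function of the quantile $F_{k+1}$. With $j_k=\max J_k$, concavity gives
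$$J_k\ge j_k\min(F_{k+1},\bar F_{k+1}).\tag{7}$$

Abbreviate $\rho=\rho_{k+1}$ and $F=F_{k+1}$. Since $0\le S_k-\bar F_k\le6w$, equation (5) gives, for $M\ge12$,
$$(\rho-F\bar F)'=\rho\,(\delta_k-2J_k)\ \text{ on }(0,n),\qquad\text{where }\delta\le\delta_k(x)\le2\delta .\tag{8}$$
The boundary values are $\rho(0)=F(0)$ and $\rho(n)=\bar F(n)/8$. Integrating (8) yields
$$2\int_0^n\rho J_k=\int_0^n\rho\,\delta_k+F(0)^2+\bar F(n)\big(F(n)-\tfrac18\big).\tag{9}$$

(a) We first show that $\max\rho\ge1/64$. This is immediate if $F(0)\ge1/2$ or $\bar F(n)\ge1/8$. Otherwise, integrate (8) from the median to $n$ to get $\rho(m_{k+1})\ge\frac14-\frac18-2\delta$. For the initial density, $\rho_0(0)\ge1/3$.

The function $\log\rho_k$ is concave on $[0,n]$. Extending it linearly to the two end intervals changes it by at most $16$. So $\rho_k$ is within a constant factor of a log-concave density with maximum at least $c$. A log-concave density is a concave function of its quantile, so it satisfies (6), and hence so does $\rho_k$.

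In particular, $(\log(F_k/\bar F_k))'\ge c$, and $\rho_k$ has uniform exponential tails about $m_k$.

(b) By (a), $q_k'\le-1/2$ on $(m_k+C,n)$. Since $\rho_{k+1}\le3$, this gives $m_{k+1}\le m_k+C$. We also have $m_0\le C$ and $|\int_0^nS_k-m_k|\le C$. Therefore
$$\operatorname{Osc}(q_k-q_{k-1})=2\int_0^n(S_k-S_{k-1})\le C .$$
It follows that $|\log(\rho_{k+1}/\rho_k)|\le C$, so $\log(F_k/\bar F_k)$ changes by at most $C$ in one step. Its derivative is at least $c$, which gives $|T_kx-x|\le C$.

(c) Let $k<K$. If $F_{k+1}(n)<1/8$, then $j_k\ge1/8$. Otherwise the right side of (9) is at least
$$\delta\big(\tfrac18-F(0)\big)+F(0)^2\ge\frac\delta8-\frac{\delta^2}4\ge\frac\delta{10}.$$
In both cases $j_k\ge Mw/20$.

The point $z-w$ is at distance at least $1/2$ from both ends of the label interval, and $\log\rho$ is $2$-Lipschitz. For large $M$, (7) therefore gives
$$\int_{z-w}^z\rho\le Cw\min(F,\bar F)(z-w)\le J_k(z-w).$$
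This says that $F_{k+1}(z)\le F_k(z-w)$.

(d) Suppose $m_{k+1}\in[n/4,3n/4]$. Then $F(0)+\bar F(n)\le Ce^{-cn}\le\delta$. Equations (7) and (9) give $j_k\le C\delta$, and (6) then gives $m_{k+1}-m_k\le C\delta$. The median starts below $C$ and never advances by more than $C$ in a step, so it needs $cn/\delta$ steps to cross $[n/4,n/2]$. ∎

### C.3 The Entire Trajectory

**Lemma 5.** *Let $R$ be large enough, and start WPPG in the label model from $\rho_0$ at every state. At every state and every iteration, the policy satisfies (6) and $|T_kx-x|\le R/3$. Moreover,*
$$\|V^*-V_0\|_\infty\le Cn,\qquad V^*(n)-V_k(n)\ge n\quad\text{for }k\le cn/\delta .\tag{10}$$

*Proof. Step 1: iterations up to $K$.* Let $k<K$, and let $x$ lie in a channel $[z-w,z]$. Lemma 4(b,c) gives $\Phi_s(T_kx)=\Phi_s(z-w)$. By (4), $u_k=U_s$ up to a constant. Thus $\rho_{k+1}\propto e^{U_s+q_k-u_k}$. By Lemma 1 and induction, $\rho_0,\dots,\rho_K$ are the WPPG iterates at every state.

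For $k\le K$, with $\rho_{k+1}\propto e^{q_k}$, we have
$$(\mathcal TV_k-V_k)(s)=\log\int e^{U_s}\rho_{k+1}-\int U_s\,\rho_k+\mathrm{KL}(\rho_k\|\rho_{k+1}).\tag{11}$$
Now $|U_n(x)-8\hat x|\le CR$ and $\rho_{k+1}\ge ce^{-2n}$. If $m_k\le n/2$, then $k<K$, and (11) at $s=n$ is at least $8n-2n-4n-CR\ge n$. Since $V^*\ge\mathcal TV_k$, this proves the second part of (10). The first part follows from $|r|+|\log\rho_0|\le Cn$.

If $K=\infty$ we are done, so assume $K<\infty$.

*Step 2: the critic changes little after $K$.* Since $F_K(n)\le1/4$, we have $q_K'\ge1/2$ on $(0,n)$. Also, (6) gives $\int_0^nF_K\le C$. By (11) and Lemma 4(b),
$$(\mathcal TV_K-V_K)(s)\le8R\sum_{z\in Z_s}F_K(z)+C .$$
A transition averages $s$ over an interval of length $R$, so
$$P(\mathcal TV_K-V_K)\le8\int_0^nF_K+C\le C .$$
Combining this with $V^*-\mathcal TV_K\le\|Q^*-Q_K\|_\infty$ gives
$$\|Q^*-Q_K\|_\infty\le\tfrac14\big(C+\|Q^*-Q_K\|_\infty\big).$$
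For $k\ge K$ we have $Q_K\le Q_k\le Q^*$. Together with Lemma 4(b), this yields
$$\operatorname{Osc}\big(Q_k(s,\cdot)-U_s-q_K\big)\le C\qquad\text{for all }k\ge K-1 .\tag{12}$$

*Step 3: iterations after $K$.* Fix $s$. From here on, $\rho_k$ denotes the actual WPPG iterate at $s$. Let $k\ge K$ and assume $|T_{k-1}x-x|\le R/3$, which holds for $k=K$.

By (4), $u_{k-1}'$ vanishes off the channels. On the channels,
$$U_s'-16R/w\le u_{k-1}'\le U_s' .\tag{13}$$
So $U_s-u_{k-1}$ is nondecreasing and rises by at most $16R$ across each channel. By (12), $\rho_k$ is within a constant factor of the density proportional to $e^{q_K+U_s-u_{k-1}}$. This has two consequences.

- For $x'<x$, $\rho_k(x')\le Ce^{-(x-x')/2}\rho_k(x)$. Hence $\rho_k\ge cF_k$, which implies (6).
- A channel $[z-w,z]$ has mass at most $Ce^{16R}wF_k(z-w)$. For small $w$, it follows that $F_k(z)\le2F_k(z-w)$.

Let $(x_-,x_+)$ be a component of the open set $\{F_{k+1}<F_k/2\}$. If a point $x$ of this component lies in a channel $[z-w,z]$, then $T_kx<z-w$. By (4) and (13), $u_k'\ge U_s'\ge u_{k-1}'$ on the whole component. By (12), the ratio $\varrho=\rho_{k+1}/\rho_k$ therefore satisfies $\varrho(x')\ge c\,\varrho(x'')$ for $x'<x''$ in the component. We may assume $c\le1$.

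Take any $x$ in the component. The function $F_{k+1}-F_k/2$ is negative at $x$ and zero at $x_+$, so $\varrho\ge1/2$ somewhere in $(x,x_+)$. Hence $\varrho\ge c/2$ on $(x_-,x)$. Since $F_{k+1}(x_-)=F_k(x_-)/2$, we conclude that $F_{k+1}(x)\ge cF_k(x)/2$.

On a component of $\{F_{k+1}>2F_k\}$, points of a channel $[z-w,z]$ instead satisfy $T_kx>z$. Then $u_k'\le u_{k-1}'$ by (4) and (13). The same argument with the inequalities reversed gives $F_{k+1}\le CF_k$.

Thus $|\log F_k(T_kx)-\log F_k(x)|\le C$ everywhere. Since $(\log F_k)'\ge c$, we get $|T_kx-x|\le C$. This constant depends on neither $k$ nor $R$, so choosing $R\ge3C$ closes the induction. ∎

From now on $M$ and $R$ are fixed, and constants may depend on them and on $d$.

### C.4 Bending Without Shortcuts

For real $t,t'$, let $\Sigma(t,t')$ be the sum of the squared lengths of the pieces into which the integers cut the interval between them. We use a unit-speed curve $\Gamma:[0,n+2]\to\mathbb R^d$, affine between consecutive integers, such that
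$$\Sigma(t,t')\le|\Gamma(t)-\Gamma(t')|^2\le Cw^{-1/2}|t-t'| .\tag{14}$$
A straight segment qualifies if $n\le w^{-1/2}$. In three dimensions, a Koch-type arc qualifies for every $n$.

**Lemma 6.** *For every $n$ there is such a curve in $\mathbb R^3$ with $\Sigma(t,t')\le|\Gamma(t)-\Gamma(t')|^2\le C|t-t'|$.*

*Proof.* Let $q=1024$. We first build a self-avoiding lattice path with $q^2$ edges from $0$ to $(q,0,0)$, inside the double cone
$$|x_2|+|x_3|\le\tfrac12\min(x_1,q-x_1).$$
Start with the axis. For each even $i\in[q/4,3q/4)$, the edge from $i$ to $i+1$ may be replaced by a detour. The detour follows an initial part of a serpentine path in $\{i\}\times[0,q/16]^2$, steps to the plane $x_1=i+1$, and returns along the parallel path. Together, the detours can add any even number of edges up to $(q/2)(q/16)^2=2q^2$. We add $q^2-q$.

Starting from one edge, repeatedly dilate the path by $q$ and replace each edge by a copy of this generator. Cones over distinct lattice edges meet only at common endpoints, so every path obtained is self-avoiding. Let $\Gamma_0$ be a sufficiently long one, parametrized by length.

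For each level $j$, $\Gamma_0$ splits into blocks of length $q^{2j}$. Each block lies within $\frac14(q^j+q^{j-1}+\cdots)\le q^j/3$ of the corresponding edge of a self-avoiding path in $q^j\mathbb Z^3$. If $2q^{2j}<|t-t'|\le2q^{2j+2}$, then $t$ and $t'$ lie in nonconsecutive blocks, with boundedly many blocks between them. Hence
$$q^j/3\le|\Gamma_0(t)-\Gamma_0(t')|\le Cq^j .$$
Nonconsecutive unit edges are at distance at least one. It follows that $|\Gamma_0(t)-\Gamma_0(t')|^2\le C|t-t'|$ always. It also follows that $|\Gamma_0(t)-\Gamma_0(t')|^2\ge|t-t'|/L$ on nonconsecutive edges, for an absolute integer $L$.

Set $\Gamma(t)=L\,\Gamma_0(t/L)$. For points coming from nonconsecutive edges, $|\Gamma(t)-\Gamma(t')|^2\ge|t-t'|\ge\Sigma(t,t')$. For points coming from equal or consecutive edges, the pieces have nonnegative inner products, which again gives the lower bound. ∎

**Lemma 7.** *Under (14), replacing the cost by $\frac{\ell^2}2|\Gamma(\Phi_s(x))-\Gamma(\Phi_s(y))|^2$ leaves all the iterates of Lemma 5 unchanged.*

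*Proof.* Take the conjugate optimal pair of one step. Both potentials depend on the label only through $t=\Phi_s(x)$.

An integer $v$ interior to the range of $\Phi_s$ has as its preimage an interval of length $R-w$. The midpoint of this interval stays inside it under $T_k$, so $\varphi(v)+\psi(v)=0$. Telescoping over the integers between $t$ and $t'$ gives
$$\varphi(t)+\psi(t')\le\tfrac{\ell^2}2\,\Sigma(t,t')\le\tfrac{\ell^2}2\,|\Gamma(t)-\Gamma(t')|^2 .$$
So the pair is admissible for the new cost.

The interval between $x$ and $T_kx$ meets at most one channel. Hence the two costs agree along the monotone coupling, and the pair remains optimal. Lemma 1 finishes the proof. ∎

### C.5 Realization on the Cube

**Lemma 8.** *Suppose (14) holds and the curve $\ell\Gamma$ lies in the cube $\mathcal A$. There is an MDP with action space $\mathcal A$ and discount $1/4$ that satisfies Assumption 1, all of whose iterates satisfy $T_2(cw/h)$, and for which*
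$$\|V^*-V_0\|_\infty\le Cn,\qquad V^*(n)-V_k(n)\ge n/2\quad\text{for }k\le cn/w .$$

*Proof.* Let $\varepsilon>0$ be small. Constants $C'$ may depend on everything except $\varepsilon$ and $k$.

*Step 1: the MDP.* The curve $x\mapsto\ell\,\Gamma(\Phi_s(x)+\varepsilon(x+1))$ is injective, and its inverse is $C'/\varepsilon$-Lipschitz. Extend the inverse to a map $\xi_s:\mathcal A\to[-1,n+8]$ with the same Lipschitz constant.

Let $\Pi:\mathbb R^d\to\mathcal A$ be the $1$-Lipschitz map that folds space onto the cube by reflections. Let $\chi$ be the product of $d$ standard Laplace laws. Put
$$a_s(x,\zeta)=\Pi\big(\ell\,\Gamma(\Phi_s(x)+\varepsilon(x+1))+\varepsilon^2\zeta\big).$$
The image $\mu_s$ of $dx\,\chi(d\zeta)$ under $a_s$ has a continuous positive density on $\mathcal A$.

Give action $a$ the reward $r(s,\xi_s(a))+\log\mu_s(a)$ and the transition law of the label $\xi_s(a)$. Start from $\pi_0\propto(\rho_0\circ\xi_s)\,\mu_s$. Assumption 1 holds.

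Denote the values by $V_k^\varepsilon$. The term $\log\mu_s$ turns entropy into entropy relative to $\mu_s$. So $V_0^\varepsilon$ and $V^{*,\varepsilon}$ are bounded by $C'$, and by Lemma 2 so is every $V_k^\varepsilon$. By Lemma 1, $\pi_k=e^{f_k}\mu_s$, where for $k\ge1$
$$f_k(a)=\big(r+\tfrac14PV_{k-1}^\varepsilon\big)(s,\xi_s(a))-\varphi(a)/h+\text{const}$$
and $\varphi$ is $D$-Lipschitz.

Set $\tilde f_k=f_k\circ a_s$. Then $\tilde f_k(\cdot,0)$ is $C'$-Lipschitz and $\tilde f_k(x,\cdot)$ is $C'\varepsilon$-Lipschitz. Normalization gives $|\tilde f_k(\cdot,0)|\le C'$. The policy $\pi_k$ is the image under $a_s$ of
$$\tilde\pi_k=e^{\tilde f_k}\,dx\,\chi(d\zeta).$$
Write $\rho_k^\varepsilon=e^{\tilde f_k(\cdot,0)}$.

*Step 2: a criterion for $T_2$.* Suppose $\rho_k^\varepsilon$ is within a factor $B$ of a density $\rho$ satisfying (6). We claim that $\pi_k$ satisfies $T_2(c_Bw/h)$, for all $\varepsilon$ below a threshold independent of $k$ and $B$.

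Use the stretched coordinate $y=x+\Phi_s(x)$. The integral of $(y')^2$ over any unit interval of labels is at most $C/w$. For $x$ above the median $m$ of $\rho$, (6) gives
$$\bar F(x)\int_m^x\frac{y'(v)^2}{\rho(v)}\,dv\le C\int_m^xe^{-c(x-v)}\,y'(v)^2\,dv\le\frac Cw .$$
The same holds below the median. By (F1), the law of $y$ under $\rho$ satisfies $\mathrm{PI}(cw)$.

On the core $\{\zeta\in[-1,1]^d\}$, $\tilde\pi_k$ is within a factor $CB$ of $\rho\otimes\chi$. By tensorization and bounded perturbation, its normalized restriction to the core satisfies $\mathrm{PI}(c_Bw)$ in the variables $(y,\zeta)$.

Each conditional law of $\zeta$ given $x$ puts mass at least $c$ on the core. It also satisfies $\mathrm{PI}(c)$. To see this, apply the Poincaré inequality of $\chi$ to $(G-g)e^{\tilde f_k/2}$, with the constant $g$ chosen to make the mean zero. The term containing $\nabla_\zeta\tilde f_k$ can be absorbed, since this gradient is at most $C'\varepsilon$.

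These two facts imply that, for every Lipschitz $G$ and every constant $g$,
$$\int(G-g)^2\,d\tilde\pi_k\le C\int|\nabla_\zeta G|^2\,d\tilde\pi_k+C\int_{\rm core}(G-g)^2\,d\tilde\pi_k .$$
Hence $\tilde\pi_k$ satisfies $\mathrm{PI}(c_Bw)$ in $(y,\zeta)$.

Take two points at distance $\Delta$ in these coordinates, with images $a$ and $a'$. By (14), for small $\varepsilon$,
$$\begin{aligned}|a-a'|^2&\le2\ell^2\min(\Delta^2,Cw^{-1/2}\Delta)+2\min(\varepsilon^2\Delta,D)^2\\&\le\frac{Ch}w\min\big(w\Delta^2,\sqrt w\,\Delta\big).\end{aligned}$$
Any $\nu\ll\pi_k$ lifts to $\big(\frac{d\nu}{d\pi_k}\circ a_s\big)\tilde\pi_k$, which has the same relative entropy. Applying (F2) and pushing the coupling forward proves the claim.

*Step 3: convergence for fixed $k$.* As $\varepsilon\to0$, we claim that $\rho_k^\varepsilon$ converges uniformly to the iterate $\rho_k$ of the bent label model, and that $V_k^\varepsilon\to V_k$.

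Convergence of the densities implies convergence of the values. Indeed, the coefficients of the finite Bellman system converge by dominated convergence. The densities clearly converge for $k=0$.

Assume the claim for $k$. After normalization, the optimal pairs of the next step have uniformly convergent subsequences. By continuity of $\mathsf W_2$, any limit pair is optimal for the limit measures. The corresponding limit of $\rho_{k+1}^\varepsilon$ is proportional to
$$\exp\big(Q_k(s,x)-\varphi(\ell\,\Gamma(\Phi_s(x)))/h\big).$$
Lemmas 1 and 7 identify this limit as $\rho_{k+1}$, which proves the claim.

The optimal Bellman operators also converge pointwise and are uniform contractions, so $V^{*,\varepsilon}\to V^*$. For small $\varepsilon$, the value estimates in the lemma now follow from (10).

*Step 4: uniformity in $k$.* Since $|\log\rho_k^\varepsilon|\le C'$, Step 2 applies to every $k$ with $\rho=\rho_0$ and some large $B$ independent of $\varepsilon$. Theorem 1 then shows that $\|V^{*,\varepsilon}-V_k^\varepsilon\|_\infty\to0$ as $k\to\infty$, uniformly in $\varepsilon$. By Lemma 2 and Pinsker's inequality,
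$$\sup_\varepsilon\,\sup_{k\ge k_0}\|\pi_k-\pi_{k_0}\|_{1}\to0\qquad\text{as }k_0\to\infty .$$
The lifts have the same $L^1$ distance as the policies. Their log-densities are uniformly bounded and equicontinuous on the core. We can therefore fix $k_0$, independently of $\varepsilon$, so that $\rho_k^\varepsilon$ is within a factor $2$ of $\rho_{k_0}^\varepsilon$ for all $k\ge k_0$ and all states.

By Step 3, choose $\varepsilon$ so small that $\rho_k^\varepsilon$ is within a factor $2$ of $\rho_k$ for all $k\le k_0$ and all states. Lemma 5 and Step 2, now with $B=4$, give $T_2(cw/h)$ for every iterate. ∎

### C.6 Choice of Parameters and Discount Factor

Choose $w\in[C_1\theta,2C_1\theta]$ with $1/w\in\mathbb N$. Take $C_1$ large enough that the constant $cw/h$ in Lemma 8 is at least $\lambda$. Let $c_1>0$ be a sufficiently small constant.

- For $d\ge3$, take $n=\lfloor c_1D^2/h\rfloor$ and the curve of Lemma 6. Then $\ell\Gamma$ has diameter at most $C\sqrt{hn}\le C\sqrt{c_1}\,D$.
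- For $d\le2$, take $n=\lfloor c_1\theta^{-1/2}\rfloor\le w^{-1/2}$ and a straight segment. Then $\ell\Gamma$ has length at most $Cc_1\lambda^{-1/2}\le Cc_1D$.

In both cases a translate of $\ell\Gamma$ fits in the cube. Because $D^2/h\ge1/\theta$, we also have $n\ge w^{-1/4}$ for small $\theta$. So Lemma 8 applies, and $cn/w$ has the order stated in Theorem 2.

Finally, let $\gamma\ge1/2$. Follow the transitions above with probability $1/(4\gamma)$, and otherwise move to state $n$. Substitution in the Bellman equation shows that the new value of any policy is
$$V^\pi(s)+\beta\,V^\pi(n),\qquad\beta=\frac{\gamma-1/4}{1-\gamma}\ge\frac12 ,$$
where $V^\pi$ is its value in Lemma 8.

Each $Q_k$ changes only by a constant, so the iterates and the optimal policy are unchanged. In particular, Assumptions 1 and 2 still hold. For $k\le cn/w$, the gap at every state is at least $\beta n/2$. The initial gap is at most $(1+\beta)Cn\le3C\beta n$. This proves Theorem 2. ∎
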